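# GENERIC UNIQUENESS OF THE FOURTH-ORDER CANONICAL DECOMPOSITION: AN ELEMENTARY PROOF OF DE LATHAUWER'S BOUND FOR DIMENSIONS AT LEAST TWO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives an elementary proof that the Canonical Decomposition (CD) of an $(I\times J\times K\times L)$ tensor with $I,J,K,L\geqslant2$ is generically unique when the number of terms $R$ satisfies $R\leqslant\min(IJ,KL)$ and $R(R-1)\leqslant I^2(J^2-J)/2$. This bound was stated by De Lathauwer. The proof uses only linear algebra and the Jacobian criterion for algebraic independence. It also shows that the second inequality is superfluous when $(I-2)(J-2)\geqslant4$.

## 1. INTRODUCTION

A CD writes a tensor as a shortest possible sum of rank-1 tensors, i.e., of outer products of nonzero vectors. At order four it has the form

$$\mathcal T=\sum_{r=1}^R A_r\otimes B_r\otimes C_r\otimes D_r, \tag{1}$$

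with $A_r\in\mathbb R^I$, $B_r\in\mathbb R^J$, $C_r\in\mathbb R^K$, $D_r\in\mathbb R^L$. In a study of blind identification, De Lathauwer [4, Theorem 2] stated that (1) is generically unique if

$$R\leqslant\min(IJ,KL),\qquad R(R-1)\leqslant I^2(J^2-J)/2. \tag{2}$$

We prove this over the whole range (2) for tensors that really have order four, i.e., for $I,J,K,L\geqslant2$. That restriction is not written out in [4], but the statement is false without it (Remark 2).

The argument in [4] rests on a linear independence claim that fails in part of the range (Remark 3), and we know of no complete earlier proof. The later paper [5] uses a smaller quadratic bound; see [9] for a counterexample to one of its lemmas. The third-order bound $R\leqslant(I-1)(J-1)$ of [2, 3, 6] does not cover (2), which allows $R\approx\sqrt2J$ when $I=2$. General geometric criteria [2, 3, 10] study the locus along which a linear space is tangent to the variety of rank-1 tensors. They do not apply to the format $2\times3\times2\times2$ with $R=4$, which satisfies (2). That case is a main result of [8], obtained there with Koszul flattenings.

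The closest work is that of Bocci, Chiantini and Ottaviani [2]. We borrow the device of placing factors at unit vectors, so that the tangent space splits into slices ([2, Lemma 3.1]; see also [1, 3]). The observation that the tangent space contains a whole fibre through each term of a competing decomposition is a step in the proof of [2, Theorem 6.1], which follows Strassen [11]. Our simplification is to use this linear condition alone and to apply semicontinuity directly to its solution space. No tangency locus, trisecant lemma or machine computation is then needed. The few remaining formats, including the one from [8], follow from a comparison of two matrix unfoldings.

Section 2 collects the tools. Section 3 proves two uniqueness results, from which Section 4 deduces the bound (2). Section 5 concludes.

We work over $\mathbb R$. The same proofs hold over $\mathbb C$, with orthogonality understood bilinearly.

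## 2. THE CD AND ITS TANGENT SPACE

A *competing decomposition* is any expression of $\mathcal T$ as a sum of at most $R$ rank-1 tensors. We call (1) *unique* if its terms are nonzero and every competing decomposition has the same terms, up to order. In that case $\mathcal T$ has rank $R$.

A property of a list of vectors is *generic* if it holds outside the zero set of a nonzero polynomial in their entries. Such a set has Lebesgue measure zero, and finitely many generic properties generically hold together. A matrix with polynomial entries generically has its maximal rank, as one sees from a largest nonzero minor. In particular, up to $mn$ outer products in $\mathbb R^m\otimes\mathbb R^n$ are generically independent, since distinct products of unit vectors are.

Unit vectors are denoted by $E_1,E_2,\ldots$, and tensor factors are reordered when convenient.

**Lemma 1.** Let $U_1,\ldots,U_R$ be independent and $V_1,\ldots,V_R$ nonzero. Suppose that $\sum_r U_r\otimes V_r=\sum_s U'_s\otimes V'_s$, with at most $R$ terms on the right, and that each $U'_s$ is a multiple of some $U_r$. Then the two sums have the same terms.

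*Proof:* Move the scalars into the $V'_s$, so that $U'_s=U_{\pi(s)}$. Independence gives $V_r=\sum_{\pi(s)=r}V'_s$. None of these $R$ sums is empty, so each has exactly one term. ■

Let $\theta$ be the list of all vectors in (1), and write $\mathcal T=f(\theta)$. The *tangent space* $M(\theta)$ is the column space of the Jacobian of $f$. It is spanned by the tensors obtained by replacing one factor of one term by an arbitrary vector. The four subspaces arising from a term all contain that term. Hence, generically and therefore for all $\theta$,

$$\dim M(\theta)\leqslant R(I+J+K+L-3). \tag{3}$$

The next statement is a form of Terracini's classical lemma. We derive it from the Jacobian criterion [7]: in characteristic zero, polynomials are algebraically independent if and only if their gradients are generically linearly independent.

**Lemma 2.** For generic $\theta$, every $\theta'$ with $f(\theta')=f(\theta)$ satisfies $M(\theta')\subseteq M(\theta)$.

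*Proof:* Let $\rho$ be the maximal rank of the Jacobian. Number the entries of $f$ so that $f_1,\ldots,f_\rho$ have generically independent gradients. For each $i>\rho$, the criterion gives a nonzero polynomial $g_i(t_1,\ldots,t_\rho,t_i)$ with $g_i\circ f=0$, and any such polynomial involves $t_i$. Choose $g_i$ of least degree. Then $(\partial g_i/\partial t_i)\circ f$ is a nonzero polynomial.

Take $\theta$ such that none of these polynomials vanishes at $\theta$ and $\dim M(\theta)=\rho$. The gradients of the $g_i$ at $f(\theta)$ are independent, so their orthogonal complement has dimension $\rho$. By the chain rule, it contains $M(\theta')$ whenever $f(\theta')=f(\theta)$. Taking $\theta'=\theta$ shows that it equals $M(\theta)$. ■

With a subspace $S\subseteq\mathbb R^n\otimes\mathbb R^J$ we associate the linear space

$$Z(S)=\{U\in\mathbb R^n:\ U\otimes\mathbb R^J\subseteq S\}.$$

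**Lemma 3.** Let $S(\theta)\subseteq\mathbb R^n\otimes\mathbb R^J$ be the column space of a matrix $\mathbf P(\theta)$ with polynomial entries. If $\mathbf P$ attains its maximal rank at $\theta_0$, then generically $\dim Z(S(\theta))\leqslant\dim Z(S(\theta_0))$.

*Proof:* Consider the homogeneous linear system

$$U\otimes E_j=\mathbf P(\theta)W_j,\qquad j=1,\ldots,J,$$

in the unknowns $U,W_1,\ldots,W_J$. Its solution space has dimension $\dim Z(S(\theta))+J\dim\ker\mathbf P(\theta)$. Generically this dimension is minimal, and the second summand has the same value as at $\theta_0$. ■

## 3. TWO UNIQUENESS RESULTS

We will recover the products $A_r\otimes C_r\otimes D_r$ from $Z(M(\theta))$, in which the mode of dimension $J$ is regarded as the last one. The computation reduces to the following fact about matrices.

**Lemma 4.** Let $2\leqslant I\leqslant J$ and $0\leqslant h<(I-1)(J-1)$. For generic $A_0,\ldots,A_h\in\mathbb R^I$ and $B_0,\ldots,B_h\in\mathbb R^J$, the space

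$$S=A_0\otimes\mathbb R^J+\mathbb R^I\otimes B_0+\operatorname{span}\{A_1\otimes B_1,\ldots,A_h\otimes B_h\}$$

has dimension $I+J-1+h$, and $Z(S)=\mathbb RA_0$.

*Proof:* We always have $\dim S\leqslant I+J-1+h$ and $A_0\in Z(S)$. By Lemma 3, one example therefore suffices. Take $A_0=E_I$ and $B_0=E_J$. For the other products, take any $h$ of the following $(I-1)(J-1)-1$ independent rank-1 matrices:

$$E_i\otimes E_j\quad(i<I,\ j<J,\ i\neq j),\qquad (E_1+E_i)\otimes(E_1-E_i)\quad(1<i<I).$$

Their last row and last column are zero, so $S$ has the stated dimension. The functional $\tau(\mathbf X)=x_{11}+\cdots+x_{I-1,I-1}$ vanishes on $S$. Hence $U\in Z(S)$ implies $u_i=\tau(U\otimes E_i)=0$ for all $i<I$. ■

**Theorem 1.** If $2\leqslant I\leqslant J$, $K+L-2<(I-1)(J-1)$ and $R=KL$, then (1) is generically unique.

*Proof:* Index the terms by the pairs $(k,l)$, and consider a point $\theta_0$ with $C_{kl}=E_k$ and $D_{kl}=E_l$. Replacing one factor of one term by a unit vector gives a tensor supported in a single $(I\times J)$ slice. Thus

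$$M(\theta_0)=\bigoplus_{k,l}S_{kl}\otimes E_k\otimes E_l,$$

in which

$$S_{kl}=A_{kl}\otimes\mathbb R^J+\mathbb R^I\otimes B_{kl}+\operatorname{span}\{A_{k'l}\otimes B_{k'l}\}_{k'\neq k}+\operatorname{span}\{A_{kl'}\otimes B_{kl'}\}_{l'\neq l}.$$

Choose the $A_{kl}$ and $B_{kl}$ so that the conclusion of Lemma 4, with $h=K+L-2$, holds for all $S_{kl}$ at once. Then $M(\theta_0)$ attains the bound (3), and

$$Z(M(\theta_0))=\bigoplus_{k,l}Z(S_{kl})\otimes E_k\otimes E_l$$

has dimension $R$.

Now let $\theta$ be generic. The products $Y_r=C_r\otimes D_r$ form a basis of $\mathbb R^K\otimes\mathbb R^L$, all factors are nonzero, and no two $A_r$ are parallel. By Lemma 3, $\dim Z(M(\theta))\leqslant R$. This space contains the $R$ independent tensors $A_r\otimes Y_r$, so they span it.

Let $A'\otimes B'\otimes C'\otimes D'$ be a term of a competing decomposition. Pad that decomposition with zero terms if necessary. By Lemma 2, $A'\otimes C'\otimes D'\in Z(M(\theta))$, so

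$$A'\otimes C'\otimes D'=\sum_r w_r\,A_r\otimes Y_r$$

for certain scalars $w_r$. Expanding $C'\otimes D'=\sum_r\eta_rY_r$ gives $\eta_rA'=w_rA_r$ for every $r$. Since $A'$ is parallel to at most one $A_r$, only one $w_r$ is nonzero. Lemma 1, with $U_r=A_r\otimes Y_r$ and $V_r=B_r$, completes the proof. ■

In the smallest formats the tangent space may fill the whole tensor space, and then it carries no information. There we use the column space of an unfolding, as in [4], but for two unfoldings at once.

**Theorem 2.** Let $I=K=2$ and $R\leqslant2L$. If $R\leqslant J$ or $R=J+1\geqslant4$, then (1) is generically unique.

*Proof:* Since $R\leqslant2\min(J,L)$, the matrices

$$\sum_r(A_r\otimes B_r)(C_r\otimes D_r)^T,\qquad\sum_r(C_r\otimes B_r)(A_r\otimes D_r)^T$$

generically have rank $R$. When a matrix of rank $R$ is a sum of at most $R$ rank-1 matrices, their left factors form a basis of its column space. Hence every term $A'\otimes B'\otimes C'\otimes D'$ of a competing decomposition satisfies

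$$A'\otimes B'=\sum_r\alpha_rA_r\otimes B_r,\qquad C'\otimes B'=\sum_r\gamma_rC_r\otimes B_r$$

for certain scalars $\alpha_r,\gamma_r$. Multiply the first equation by $C'$ and the second by $A'$, and subtract:

$$\sum_r\mathbf X_r\otimes B_r=0,\qquad\mathbf X_r=\alpha_rA_r\otimes C'-\gamma_rA'\otimes C_r.$$

We claim that all $\mathbf X_r$ vanish. For $R\leqslant J$ this follows from the generic independence of the $B_r$. For $R=J+1$, the $B_r$ generically satisfy only one relation $\sum_r\lambda_rB_r=0$, up to scale, and all $\lambda_r$ are nonzero. So $\mathbf X_r=\lambda_r\mathbf X$ for a single $(2\times2)$ matrix $\mathbf X$. Write $(u_1,u_2)^\perp=(-u_2,u_1)$. Each $\mathbf X_r$ is orthogonal to $A_r^\perp\otimes C_r^\perp$, so $\mathbf X$ is orthogonal to all these products. As $R\geqslant4$, they generically span $\mathbb R^{2\times2}$. Hence $\mathbf X=0$, which proves the claim.

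Consequently, $\alpha_r\neq0$ forces $A'$ to be parallel to $A_r$. Generically no two $A_r$ are parallel, so only one $\alpha_r$ is nonzero. Apply Lemma 1 with $U_r=A_r\otimes B_r$ and $V_r=C_r\otimes D_r$. ■

## 4. THE BOUND ON THE RANK

To pass to arbitrary formats, we use the standard fact that one may drop terms and enlarge dimensions.

**Lemma 5.** Generic uniqueness for $R'$ terms in the format $I\times J\times K'\times L'$ implies generic uniqueness for $R\leqslant\min(R',IJ)$ terms in every format $I\times J\times K\times L$ with $K\geqslant K'$ and $L\geqslant L'$.

*Proof:* A partial sum of a unique decomposition is unique, since the omitted terms can be appended to any competitor. Fix the last $R'-R$ terms at values for which the exceptional polynomial does not vanish identically. This gives generic uniqueness for $R$ terms in the smaller format.

Now take a generic decomposition (1) in the larger format, and a competitor. Truncate both to the indices $k\leqslant K'$, $l\leqslant L'$. The truncations must have the same $R$ nonzero terms, so each competing $A'\otimes B'$ is a multiple of some $A_r\otimes B_r$. These products are generically independent because $R\leqslant IJ$, and Lemma 1 applies. ■

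**Theorem 3.** Let $I,J,K,L\geqslant2$. If $R\leqslant\min(IJ,KL)$ and $R(R-1)\leqslant I^2(J^2-J)/2$, then (1) is generically unique.

*Proof:* We may assume that $K\leqslant L$. We may also assume that $I\leqslant J$, since otherwise exchanging $I$ and $J$ increases the bound $I^2(J^2-J)/2=IJ(IJ-I)/2$.

First let $I=2$ and $J\leqslant4$. For $J=2,3,4$, the quadratic inequality gives $R\leqslant2,4,5$, respectively. Thus $R\leqslant J$ or $R=J+1\geqslant4$. Moreover $R\leqslant2L$, because $R=5$ forces $L\geqslant3$. Theorem 2 and Lemma 5 give the result.

In all other cases $m=(I-1)(J-1)\geqslant4$, and either $I=2$, $J\geqslant5$, or $3\leqslant I\leqslant J$. Therefore

$$R(R-1)\leqslant\frac{m^2}{2}\Big(\frac I{I-1}\Big)^2\frac J{J-1}\leqslant\frac52m^2<(2m-1)(2m-2),$$

so that $R\leqslant2m-2$.

If $K+L\leqslant m+1$, put $K'=K$ and $L'=L$. Otherwise, choose $2\leqslant K'\leqslant K$ and $2\leqslant L'\leqslant L$ with $K'+L'=m+1$; then $(K'-2)(L'-2)\geqslant0$ gives $K'L'\geqslant2m-2$. In both cases $K'+L'-2<m$ and $R\leqslant K'L'$. Apply Theorem 1 to the format $I\times J\times K'\times L'$, and then Lemma 5. ■

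**Remark 1.** The last paragraph proves generic uniqueness whenever $I,J,K,L\geqslant2$, $m\geqslant3$ and $R\leqslant\min(IJ,KL,2m-2)$. Since $2m-2-IJ=(I-2)(J-2)-4$, the quadratic inequality can be dropped from Theorem 3 when $(I-2)(J-2)\geqslant4$.

**Remark 2.** Dimensions equal to 1 cannot be admitted in Theorem 3. The format $2\times3\times4\times1$ with $R=4$ satisfies (2). After removal of the scaling indeterminacies, its terms have $28$ parameters, while the tensor has $24$ entries. By the constant rank theorem, a generic decomposition then lies in a continuum of decompositions of the same tensor. This also contradicts the third-order claim in [4, Remark 1].

**Remark 3.** The argument in [4] infers from a dimension count that the vectors $A_p\otimes A_q\otimes(B_p\otimes B_q-B_q\otimes B_p)$, $p\neq q$, are generically independent. The sum of the vectors indexed by $(p,q)$ and $(q,p)$ is

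$$(A_p\otimes A_q-A_q\otimes A_p)\otimes(B_p\otimes B_q-B_q\otimes B_p).$$

For $I=2$, $J=3$, $R=4$, these six sums lie in a space of dimension three, so independence fails. Theorem 3 thus establishes the uniqueness statement of [4], but does not guarantee the algorithm proposed there. Nor does it apply directly to the cumulant tensors of [4], whose factors are tied to one another.

## 5. CONCLUSION

We have proved generic uniqueness of the CD under (2) for all fourth-order formats with dimensions at least two. The main case comes down to one linear space attached to the tangent space, which is computed slice by slice by means of a trace functional. The small cases come down to the fact that four generic rank-1 matrices span $\mathbb R^{2\times2}$.
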